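\documentclass[prx,aps,onecolumn,notitlepage,nofootinbib,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RS}{\mathrm{RS}}

\begin{document}

\title{Slightly more than one replica: a short proof of the replica-symmetric formula\\
for the spiked matrix-tensor model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The replica-symmetric formula gives the limiting free entropy of the spiked matrix-tensor model and, for almost all noise levels, the optimal errors on the matrix and on the tensor. We give a short proof of this theorem of Sarao Mannelli, Biroli, Cammarota, Krzakala, Urbani and Zdeborov\'a, for every tensor order and every i.i.d.\ prior with finite second moment. We work with the $n$-th moment of the partition function under pure noise, for real $1<n\le 2$. Two Gaussian integrations by parts show that its logarithm is convex in the signal-to-noise ratios, with a curvature that controls the thermal and the disorder fluctuations of the overlap together. The lower and the upper bound are then two tangent inequalities for this function. No concentration of the free energy, cavity computation, adaptive path or Hamilton-Jacobi equation is needed.
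\end{abstract}

\maketitle

\section{Motivation}

Recovering a vector from noisy products of its entries is one of the basic problems of high-dimensional inference. Its information-theoretic limits are described by a one-dimensional variational problem, the replica-symmetric (RS) formula. Sarao Mannelli {\it et al.}\ \cite{source} use this formula as the benchmark for the Langevin algorithm in a model where a matrix and a tensor of order $p$ are both observed. It is the Theorem~1 of their paper, and their main example has the odd order $p=3$.

Formulas of this kind have been proven in several ways. The lower bound on the free entropy usually comes from Guerra's interpolation \cite{KM,KXZ}, with an extra argument for odd $p$ to exclude negative overlaps. The upper bound is harder. It has been obtained by spatial coupling \cite{BDMKLZ}, and by the Aizenman-Sims-Starr cavity scheme after a few entries of the signal are revealed \cite{LM,LMLKZ}, which is the route of \cite{source}. Simpler proofs followed. El Alaoui and Krzakala \cite{EK} fix the overlap with the signal and use concentration of measure, but their argument requires an even order. Adaptive interpolation \cite{BM1,BM2} and Hamilton-Jacobi equations \cite{Mourrat,CMX} cover all orders.

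The works closest to ours use the joint convexity of the free entropy in the signal-to-noise ratios \cite{PP}. Chen, Mourrat and Xia \cite{CMX} rely on it to identify a viscosity solution. Appendix~B of the recent preprint \cite{Interp} combines it, for a Bayes-optimal model, with concentration of the overlap at one endpoint of the interpolation only. We also use convexity to look only at the endpoints, and claim no novelty for this strategy.

The technical core that remains in \cite{BM1,BM2,Mourrat,CMX,Interp} is the concentration of the overlap. It is proven in several stages. The fluctuations of the overlap are compared with those of a derivative of the Hamiltonian, and these are split into a thermal part and a disorder part. The free energy is shown to concentrate, by the Gaussian Poincar\'e inequality for the noise and the Efron-Stein inequality for the signal. Finally this concentration is transferred from the free energy to its derivative.

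The aim of this paper is to remove all these stages. It is classical that Bayes-optimal inference corresponds to the limit of $n\to1$ replicas \cite{Nishimori}. We stay at $n$ slightly larger than one. There, the computation that proves convexity also bounds the {\it total} variance of the overlap (Lemma~\ref{lem}), as the susceptibility does for the magnetization of a Curie-Weiss ferromagnet. Returning to $n=1$ takes only Jensen's inequality, which points in the direction needed for the upper bound. Real moments of partition functions are themselves an established tool: Talagrand \cite{Talagrand} computed them for spin glasses, where they are replica symmetric for $n\ge1$, and \cite{AL} is a recent application with $n<1$. Our contribution is the variance bound of Lemma~\ref{lem} and the proof that it makes possible.

The proof of the formula for finitely supported priors occupies Secs.~\ref{sec:lemma} and \ref{sec:proof} and uses no outside result beyond Gaussian integration by parts. Two short appendices pass to general priors and to the mean-squared errors, using the I-MMSE identity \cite{GSV}.

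\section{The spiked matrix-tensor model}

Fix an integer $p\ge3$ and a probability distribution $P_X$ on $\R$ with $\Sigma_X=\int x^2\,dP_X<\infty$. The signal $x^*\in\R^N$, $N\ge p$, has i.i.d.\ entries of law $P_X$. For $i<j$ and $i_1<\dots<i_p$ one observes
\begin{equation}
Y_{ij}=\frac{x_i^*x_j^*}{\sqrt N}+\xi_{ij}\,,\qquad
T_{i_1\dots i_p}=\frac{\sqrt{(p-1)!}}{N^{(p-1)/2}}\,x^*_{i_1}\cdots x^*_{i_p}+\xi_{i_1\dots i_p}\,,
\end{equation}
where the noises are independent centered Gaussians, of variance $\Delta_2$ for the matrix and $\Delta_p$ for the tensor.

It is convenient to treat the two channels as one. Let $u(x)$ be the vector with components
\begin{equation}
\sqrt{\frac{(k-1)!}{\Delta_kN^{k-1}}}\;x_{i_1}\cdots x_{i_k}\,,\qquad k\in\{2,p\},\quad i_1<\dots<i_k\,.
\end{equation}
After rescaling, the data are $y=u(x^*)+z$ with $z$ a standard Gaussian vector. We also set
\begin{equation}
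Q(m)=\frac{m^2}{2\Delta_2}+\frac{m^p}{p\Delta_p}\,,\qquad
\theta(m)=mQ'(m)-Q(m)=\frac{m^2}{2\Delta_2}+\frac{(p-1)m^p}{p\Delta_p}\,.
\end{equation}

\section{Bayes-optimal estimation and the replica-symmetric formula}

The normalization of the posterior distribution and the averaged free entropy are\footnote{If the likelihood is written with complete squares, as in \cite{source}, the normalization acquires the factor $e^{-|y|^2/2}$. This factor does not depend on $x$, and has to be dropped for $\F_N$ to have a finite limit.}
\begin{equation}
Z_N(y)=\int dP_X^{\otimes N}(x)\,e^{u(x)\cdot y-|u(x)|^2/2}\,,\qquad \F_N=\frac1N\,\E\log Z_N(y)\,.
\end{equation}
With $W$ a standard Gaussian variable independent of $x^*$, the free entropy of the scalar channel and the RS potential are
\begin{equation}
\psi(h)=\E\log\int dP_X(x)\,e^{\sqrt h\,Wx+hx_1^*x-hx^2/2}\,,\qquad
\tilde\Phi_\RS(m)=\psi\big(Q'(m)\big)-\frac{\theta(m)}2\,.
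\end{equation}
The following statement is Theorem~1 of \cite{source}.

\begin{theorem}[Replica-symmetric formula]\label{thm}
Assume that $P_X$ has a finite second moment $\Sigma_X$. For all $\Delta_2,\Delta_p>0$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\F_N=\sup_{m\ge0}\tilde\Phi_\RS(m)\equiv\Phi_\RS(\Delta_2,\Delta_p)\,.
\end{equation}
For almost every pair $(\Delta_2,\Delta_p)$ the supremum is attained at a unique $m^*\ge0$, and
\begin{equation}\label{eq:mmse}
\lim_{N\to\infty}\textup{T-MMSE}_N=\Sigma_X^p-(m^*)^p\,,\qquad
\lim_{N\to\infty}\textup{M-MMSE}_N=\Sigma_X^2-(m^*)^2\,.
\end{equation}
\end{theorem}

The tensor error $\text{T-MMSE}_N$ and the matrix error $\text{M-MMSE}_N$ are the cases $k=p$ and $k=2$ of the minimal mean-squared error
\begin{equation}
\text{MMSE}_{k,N}=\frac{k!}{N^k}\sum_{i_1<\dots<i_k}\E\Big[\big(x^*_{i_1}\cdots x^*_{i_k}-\E[x^*_{i_1}\cdots x^*_{i_k}\,|\,Y,T]\big)^2\Big]\,.
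\end{equation}

Our starting point is that $Z_N$ is the density of the law of $y$ with respect to the law of the pure noise $z$. The same holds for the scalar channel, so that
\begin{equation}\label{eq:null}
N\F_N=\E\big[Z_N(z)\log Z_N(z)\big]\,,\qquad \psi(h)=\E[\zeta_h\log\zeta_h]\,,\qquad
\zeta_h\equiv\int dP_X(x)\,e^{\sqrt h\,Wx-hx^2/2}\,.
\end{equation}
The signal has disappeared from these expressions. Since $\E Z_N(z)=\E\zeta_h=1$, the quantities $N\F_N$ and $\psi(h)$ are non-negative, and they are the slopes at $n=1$ of $\log\E Z_N(z)^n$ and $\log\E\zeta_h^n$ when $P_X$ has finite support.

\section{The replicated free entropy and its analysis}\label{sec:lemma}

The key inequality holds for an arbitrary Gaussian Hamiltonian. Let $\mu$ be a probability distribution with full support on a finite set $S$. Given a positive semidefinite matrix $K$ indexed by $S$, take a centered Gaussian vector $G$ of covariance $K$ and set
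\begin{equation}
w_x=\mu(x)\,e^{G(x)-K(x,x)/2}\,,\qquad Z=\sum_{x\in S}w_x\,.
\end{equation}
The bracket $\langle\cdot\rangle$ averages over independent replicas $x^1,x^2,\dots$ of law $w_x/Z$. Fix a real number $n\in(1,2]$ and define
\begin{equation}
c=\frac{n(n-1)}2\,,\qquad \Lambda(K)=\frac1c\log\E Z^n\,,\qquad
\nu_K(f)=\frac{\E\big[Z^n\langle f(x^1,x^2)\rangle\big]}{\E Z^n}\,.
\end{equation}
Thus $\nu_K$ is a non-random probability distribution on $S\times S$. It contains both the thermal average and a tilted average over the disorder.

\begin{lemma}[Curvature bounds the total variance]\label{lem}
Let $K_0,K_1$ be positive semidefinite, $D=K_1-K_0$ and $K_s=K_0+sD$. For $1<n\le2$ and $s\in[0,1]$,
\begin{equation}\label{eq:lemma}
\frac{d}{ds}\Lambda(K_s)=\nu_{K_s}(D)\,,\qquad
\frac{d^2}{ds^2}\Lambda(K_s)\ge c\,\big[\nu_{K_s}(D^2)-\nu_{K_s}(D)^2\big]\,.
\end{equation}
In particular $\Lambda$ is convex, and $\Lambda(K_1)\ge\Lambda(K_0)+\nu_{K_0}(K_1-K_0)$.
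\end{lemma}

\begin{proof}
Take $G=\sqrt{1-s}\,G_0+\sqrt s\,G_1$, with $G_0,G_1$ independent of covariances $K_0,K_1$. Denoting $d/ds$ by a dot, we have $\dot w_x=w_x[\dot G(x)-D(x,x)/2]$ and $\E[\dot G(x)G(x')]=D(x,x')/2$. Gaussian integration by parts gives Kahane's interpolation formula \cite{Kahane}:
\begin{equation}\label{eq:kahane}
\frac d{ds}\E f(w)=\frac12\sum_{x,x'}D(x,x')\,\E\Big[w_xw_{x'}\frac{\partial^2f}{\partial w_x\partial w_{x'}}\Big]\,.
\end{equation}
We apply it to smooth functions of the positive weights $w$ that, with their derivatives, grow at most exponentially in $G$. This justifies the computation for $0<s<1$. The right-hand side is continuous on $[0,1]$, so the formula extends to the endpoints.

Write $M(s)=\E Z^n$ and $D_{ab}=D(x^a,x^b)$. We use (\ref{eq:kahane}) first with $f=Z^n$, and then with
$f=Z^n\langle D_{12}\rangle=Z^{n-2}\sum_{x,x'}D(x,x')w_xw_{x'}$. This yields
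\begin{equation}\label{eq:M}
M'=c\,\E\big[Z^n\langle D_{12}\rangle\big]\,,\qquad
M''=c\,\E\Big[Z^n\Big(\alpha+2(n-2)\beta+\frac{(n-2)(n-3)}2\,\gamma\Big)\Big]\,,
\end{equation}
where $\alpha=\langle D_{12}^2\rangle$, $\beta=\langle D_{12}D_{13}\rangle$ and $\gamma=\langle D_{12}\rangle^2$. The combination that appears in $M''$ equals
\begin{equation}\label{eq:sos}
c\,\alpha+(2-n)(\alpha-2\beta+\gamma)+\frac{(2-n)(n-1)}2\,(\alpha-\gamma)\,.
\end{equation}
The last two terms are non-negative, because $\alpha\ge\gamma$ and, $D$ being symmetric,
\[
\alpha-2\beta+\gamma=\tfrac14\big\langle(D_{12}-D_{13}-D_{42}+D_{43})^2\big\rangle\,.
\]
Hence $M'/M=c\,\nu_{K_s}(D)$ and $M''/M\ge c^2\nu_{K_s}(D^2)$. Since $(\log M)''=M''/M-(M'/M)^2$, this is (\ref{eq:lemma}).
\end{proof}

\section{Averaged free entropy: proof of the formula}\label{sec:proof}

In this section $P_X$ has finite support, a restriction that is lifted in Appendix~\ref{app:prior}. Let $b$ be the maximum of $x^2$ on the support. The letter $C$ denotes constants that depend only on $b,p,\Delta_2,\Delta_p$. We prove that
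\begin{equation}\label{eq:rate}
-\frac CN\le\F_N-\Phi_\RS\le\frac{C}{N^{1/3}}\,.
\end{equation}

Take $\mu=P_X^{\otimes N}$, and for $t,h\ge0$ consider the covariance
\begin{equation}
K=N(tU+hR)\,,\qquad\text{where}\quad U(x,x')=\frac{u(x)\cdot u(x')}N\,,\quad R(x,x')=\frac{x\cdot x'}N\,.
\end{equation}
It is realized by $G(x)=\sqrt t\,u(x)\cdot z+\sqrt h\,\sum_iW_ix_i$, with $W_i$ independent standard Gaussians. We write $\nu_{t,h}$ for $\nu_K$, $\Var_{t,h}$ for the variance under $\nu_{t,h}$, and
\begin{equation}
\phi(t,h)=\frac{\Lambda(K)}{2N}=\frac{\log\E Z^n}{n(n-1)N}\,.
\end{equation}
In this notation Lemma~\ref{lem} gives
\begin{align}
\phi(t',h')&\ge\phi(t,h)+\frac{t'-t}2\,\nu_{t,h}(U)+\frac{h'-h}2\,\nu_{t,h}(R)\,,\label{eq:tangent}\\
\partial_h\nu_{t,h}(R)&\ge cN\Var_{t,h}(R)\,.\label{eq:var}
\end{align}
We need three elementary remarks.
\begin{itemize}
\item {\it The overlap.} We have $|R|\le b$ and $\langle R(x^1,x^2)\rangle=|\langle x\rangle|^2/N\ge0$. Therefore $\nu_{t,h}(R)\in[0,b]$, and $\phi$ is non-decreasing in $h$. In the expansion of $(x\cdot x')^k$ at most $\binom k2N^{k-1}$ terms have a repeated index, so $|U-Q(R)|\le C/N$. A second-order Taylor expansion of $Q$ around $\nu_{t,h}(R)$ then gives
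\begin{equation}\label{eq:taylor}
\big|\nu_{t,h}(U)-Q\big(\nu_{t,h}(R)\big)\big|\le\frac CN+C\Var_{t,h}(R)\,.
\end{equation}

\item {\it The decoupled model.} At $t=0$ the Gibbs measure factorizes over the sites, and $Z$ is a product of $N$ independent copies of $\zeta_h$. The pairs $(x_i,x_i')$ are thus independent under $\nu_{0,h}$, and
\begin{equation}\label{eq:product}
\phi(0,h)=\psi_n(h)\equiv\frac{\log\E\zeta_h^n}{n(n-1)}\,,\qquad \Var_{0,h}(R)\le\frac{b^2}N\,.
\end{equation}

\item {\it The return to $n=1$.} At $(t,h)=(1,0)$ we have $Z=Z_N(z)$. The function $n\mapsto\log\E Z^n$ is convex and vanishes at $n=1$, where its slope is $N\F_N$ by (\ref{eq:null}). Together with the same remark for $\zeta_h$, this shows that at fixed $N$
\begin{equation}\label{eq:jensen}
\F_N\le n\,\phi(1,0)\,,\qquad \lim_{n\downarrow1}\phi(1,0)=\F_N\,,\qquad\lim_{n\downarrow1}\psi_n(h)=\psi(h)\,.
\end{equation}
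A rate is needed only for the scalar channel. As $\E\zeta_h^n\ge1$ and $|\log\zeta_h|\le\sqrt{hb}\,|W|+hb/2$, we have $\partial_n^2\log\E\zeta_h^n\le\E[\zeta_h^n\log^2\zeta_h]\le C$ for $n\in[1,2]$ and $h\le Q'(b)$. Taylor's formula and $\psi\ge0$ give
\begin{equation}\label{eq:scalar}
\psi_n(h)\le\psi(h)+C(n-1)\qquad\text{for }0\le h\le Q'(b)\,.
\end{equation}
\end{itemize}

\paragraph{Lower bound: the tangent at the decoupled model.}
Fix $m\ge0$, and let $h=Q'(m)$ and $q=\nu_{0,h}(R)\ge0$. We apply (\ref{eq:tangent}) from $(0,h)$ to $(1,0)$, and use (\ref{eq:taylor}) and (\ref{eq:product}):
\begin{equation}\label{eq:lower}
\phi(1,0)\ge\psi_n(h)+\frac{Q(q)-qQ'(m)}2-\frac CN\ge\psi_n\big(Q'(m)\big)-\frac{\theta(m)}2-\frac CN\,.
\end{equation}
The second inequality is the convexity of $Q$ on $[0,\infty)$. Letting $n\downarrow1$ gives $\F_N\ge\tilde\Phi_\RS(m)-C/N$ for every $m\ge0$, which is the first half of (\ref{eq:rate}).

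\paragraph{Upper bound: the tangent at the interacting model.}
Let $\epsilon\in(0,1]$. The function $h\mapsto\nu_{1,h}(R)$ takes its values in $[0,b]$, so by the mean value theorem its derivative is at most $b/\epsilon$ at some $h\in(0,\epsilon)$. At this point (\ref{eq:var}) gives
\[
\Var_{1,h}(R)\le\frac b{cN\epsilon}\,.
\]
Let $m=\nu_{1,h}(R)\in[0,b]$. We apply (\ref{eq:tangent}) from $(1,h)$ to $(0,Q'(m))$, and use (\ref{eq:taylor}):
\begin{equation}\label{eq:upper}
\begin{split}
\phi(1,0)\le\phi(1,h)&\le\psi_n\big(Q'(m)\big)+\frac{\nu_{1,h}(U)-mQ'(m)+hm}2\\
&\le\psi_n\big(Q'(m)\big)-\frac{\theta(m)}2+C\Big(\epsilon+\frac1{(n-1)N\epsilon}\Big)\,.
\end{split}
\end{equation}
Now choose $n-1=\epsilon=N^{-1/3}$. By (\ref{eq:jensen}) and (\ref{eq:scalar}), and because $\tilde\Phi_\RS\le C$ on $[0,b]$,
\[
\F_N\le(1+\epsilon)\big(\tilde\Phi_\RS(m)+C\epsilon\big)\le\Phi_\RS+\frac{C}{N^{1/3}}\,.
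\]
This is the second half of (\ref{eq:rate}), and proves (\ref{eq:main}) for finitely supported priors.

\section{Discussion and Perspectives}

Equation (\ref{eq:sos}) shows what is gained by taking $n>1$. At $n=1$ only the term $\alpha-2\beta+\gamma$ survives. This is the known convexity of the free entropy \cite{PP,CMX}. That term vanishes whenever the Gibbs measure is a point mass, however much the point depends on the disorder, so the disorder fluctuations call for a separate argument. For $n>1$ the term $c\,\alpha$ appears and produces the whole variance. Its coefficient is only of order $n-1$, but the factor $N$ in (\ref{eq:var}) more than compensates for this.

The parity of $p$ plays no role. The convexity of $Q$ is used only between the two non-negative numbers $q$ and $m$ in (\ref{eq:lower}), and never at a random overlap.

Our variance bound concerns the tilted measure $\nu_{1,h}$ at one small value of $h$. We neither prove nor need the concentration of the overlap under the planted measure. On the other hand, (\ref{eq:lower}) and (\ref{eq:upper}) with $\epsilon=N^{-1/2}$ give an additional result: for finitely supported priors and fixed $n\in(1,2]$, the quantity $\phi(1,0)$ converges to $\sup_{m\ge0}[\psi_n(Q'(m))-\theta(m)/2]$. This determines, to leading order, the R\'enyi divergence of order $n$ between the data and pure noise. Since Lemma~\ref{lem} holds for any Gaussian Hamiltonian on a finite set, it is natural to try it on other inference problems with additive Gaussian noise.

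\appendix

\section{Priors with finite second moment}\label{app:prior}

For a random vector $V$ with $\|V\|^2\equiv\E|V|^2<\infty$, let $I(V)$ be the mutual information between $V$ and $V+z$, where $z$ is an independent standard Gaussian vector. We use the following result \cite[Theorem~2]{GSV}.

\medskip\noindent{\bf I-MMSE identity.} {\it If $\|V\|<\infty$, then for all $s>0$}
\begin{equation}\label{eq:immse}
\frac d{ds}I(\sqrt s\,V)=\frac12\,\big\|V-\E[V\,|\,\sqrt s\,V+z]\big\|^2\,.
\end{equation}

The right-hand side is non-increasing in $s$, since $s$ can be lowered by adding noise to the observation. So $s\mapsto I(\sqrt s\,V)$ is concave.

Writing the densities with respect to the law of $z$, one sees that $J(V)\equiv\frac12\|V\|^2-I(V)$ is the relative entropy of the law of $V+z$ with respect to that of $z$. Hence $0\le I(V)\le\frac12\|V\|^2$, and
\begin{equation}\label{eq:J}
N\F_N=J\big(u(x^*)\big)\,,\qquad\psi(h)=J\big(\sqrt h\,x_1^*\big)\,.
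\end{equation}
Here $\|u(x^*)\|^2\le NQ(\Sigma_X)$ is finite, because the indices in each component of $u$ are distinct. It follows that $\psi$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\psi'\le\Sigma_X/2$. For $m>0$,
\begin{equation}\label{eq:stat}
\tilde\Phi_\RS'(m)=Q''(m)\Big[\psi'\big(Q'(m)\big)-\frac m2\Big]\,.
\end{equation}
This is negative for $m>\Sigma_X$, so the supremum in (\ref{eq:main}) is attained in $[0,\Sigma_X]$.

\paragraph{Continuity in the input.}
Continuity of $I$ in quadratic mean is well known \cite{WV}. We derive the dimension-free form that we need by splitting the noise, as in information-theoretic proofs of the entropy power inequality \cite{Rioul}. Let $V,V'$ be square-integrable and $a\in(0,1)$. Observe $V+\sqrt a\,z_1$ and $V'+\sqrt{1-a}\,z_2$, with independent standard noises. The sum of the two is an observation of $V+V'$ with standard noise. Data processing, the subadditivity of information over channels with independent noises, and concavity give
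\[
I(V+V')\le I\Big(\frac V{\sqrt a}\Big)+I\Big(\frac{V'}{\sqrt{1-a}}\Big)\le\frac{I(V)}a+\frac{I(V')}{1-a}\,.
\]
Optimizing over $a$ yields $\sqrt{I(V+V')}\le\sqrt{I(V)}+\sqrt{I(V')}$. Therefore $|\sqrt{I(V)}-\sqrt{I(\bar V)}|\le\|V-\bar V\|/\sqrt2$ for any square-integrable $V,\bar V$, and
\begin{equation}\label{eq:cont}
|J(V)-J(\bar V)|\le\big(\|V\|+\|\bar V\|\big)\,\|V-\bar V\|\,.
\end{equation}

\paragraph{Quantization of the prior.}
Take a finite Borel partition of $\R$, and let $\bar x_i$ be the conditional expectation of $x_i^*$ given the cell that contains it. The $\bar x_i$ are i.i.d.\ with finite support, and we mark with a bar the quantities built from their law. Their second moment satisfies $\bar\Sigma=\E[\bar x_ix_i^*]\le\Sigma_X$. It can be made arbitrarily close to $\Sigma_X$, since simple functions are dense in $L^2(P_X)$. For distinct indices, independence gives
\[
\E\big[(x^*_{i_1}\cdots x^*_{i_k}-\bar x_{i_1}\cdots\bar x_{i_k})^2\big]=\Sigma_X^k-\bar\Sigma^k\,,
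\]
so that $\|u(x^*)-u(\bar x)\|^2\le N[Q(\Sigma_X)-Q(\bar\Sigma)]$. By (\ref{eq:J}) and (\ref{eq:cont}),
\begin{equation}
|\F_N-\bar\F_N|\le2\sqrt{Q(\Sigma_X)\big[Q(\Sigma_X)-Q(\bar\Sigma)\big]}\,,\qquad
|\Phi_\RS-\bar\Phi_\RS|\le2Q'(\Sigma_X)\sqrt{\Sigma_X(\Sigma_X-\bar\Sigma)}\,.
\end{equation}
For the second bound we used that both suprema are attained in $[0,\Sigma_X]$. Neither bound depends on $N$, and $\bar\F_N\to\bar\Phi_\RS$ by Sec.~\ref{sec:proof}. Letting $N\to\infty$ and then $\bar\Sigma\to\Sigma_X$ proves (\ref{eq:main}) for every prior with finite second moment.

\section{Uniqueness of the maximizer and mean-squared errors}\label{app:mmse}

The second half of Theorem~\ref{thm} follows from the first by the standard argument of \cite{LM,LMLKZ}, which we include in full. Fix $k\in\{2,p\}$ and let $\lambda=1/\Delta_k$ vary, keeping the other variance fixed.

By the chain rule, $I(u(x^*))$ is the information carried by the other channel, which does not depend on $\lambda$, plus the information carried by channel $k$ conditionally on the other one. We apply (\ref{eq:immse}) under this conditioning and then average. Derivative and average commute, because the conditional error is dominated by the conditional second moment. With (\ref{eq:J}) we obtain
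\begin{equation}\label{eq:dF}
\frac{\partial\F_N}{\partial\lambda}=\frac1{2k}\left[\frac{k!}{N^k}\binom Nk\Sigma_X^k-\text{MMSE}_{k,N}\right].
\end{equation}
This is non-decreasing in $\lambda$, so $\F_N$ and its limit $\Phi_\RS$ are convex in $\lambda$. Thus $\Phi_\RS$ is differentiable in $\lambda$ outside a countable set, and $\partial_\lambda\F_N\to\partial_\lambda\Phi_\RS$ at each point of differentiability.

At such a point, let $m$ be any maximizer of $\tilde\Phi_\RS$. As a function of $\lambda$ with $m$ frozen, $\Phi_\RS-\tilde\Phi_\RS(m)$ is non-negative and vanishes at the point considered, so its derivative is zero there. If $m>0$, then (\ref{eq:stat}) gives $\psi'(Q'(m))=m/2$, and
\begin{equation}\label{eq:dPhi}
\frac{\partial\Phi_\RS}{\partial\lambda}=m^{k-1}\psi'\big(Q'(m)\big)-\frac{k-1}{2k}\,m^k=\frac{m^k}{2k}\,.
\end{equation}
If $m=0$, we again have $\partial_\lambda\Phi_\RS=m^k/(2k)$, since $\tilde\Phi_\RS(0)=0$ for all $\lambda$. This identity determines $m\ge0$, so there is a unique maximizer $m^*$. Comparing it with (\ref{eq:dF}) gives
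\[
\text{MMSE}_{k,N}\longrightarrow\Sigma_X^k-(m^*)^k\,.
\]
By Fubini's theorem, both partial derivatives of $\Phi_\RS$ exist for almost every $(\Delta_2,\Delta_p)$. This proves (\ref{eq:mmse}) and completes the proof of Theorem~\ref{thm}. \qed

\begin{thebibliography}{99}

\bibitem{source} S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani and L. Zdeborov\'a, {\it Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference}, Phys. Rev. X {\bf 10}, 011057 (2020), arXiv:1812.09066.

\bibitem{KM} S. B. Korada and N. Macris, {\it Exact solution of the gauge symmetric $p$-spin glass model on a complete graph}, J. Stat. Phys. {\bf 136}, 205 (2009).

\bibitem{KXZ} F. Krzakala, J. Xu and L. Zdeborov\'a, {\it Mutual information in rank-one matrix estimation}, arXiv:1603.08447 (2016).

\bibitem{BDMKLZ} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and L. Zdeborov\'a, {\it Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula}, arXiv:1606.04142 (2016).

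\bibitem{LM} M. Lelarge and L. Miolane, {\it Fundamental limits of symmetric low-rank matrix estimation}, arXiv:1611.03888 (2016).

\bibitem{LMLKZ} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborov\'a, {\it Statistical and computational phase transitions in spiked tensor estimation}, arXiv:1701.08010 (2017).

\bibitem{EK} A. El Alaoui and F. Krzakala, {\it Estimation in the spiked Wigner model: A short proof of the replica formula}, arXiv:1801.01593 (2018).

\bibitem{BM1} J. Barbier and N. Macris, {\it The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference}, arXiv:1705.02780 (2017).

\bibitem{BM2} J. Barbier and N. Macris, {\it The adaptive interpolation method for proving replica formulas. Applications to the Curie-Weiss and Wigner spike models}, arXiv:1901.06516 (2019).

\bibitem{Mourrat} J.-C. Mourrat, {\it Hamilton-Jacobi equations for mean-field disordered systems}, arXiv:1811.01432 (2018).

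\bibitem{CMX} H.-B. Chen, J.-C. Mourrat and J. Xia, {\it Statistical inference of finite-rank tensors}, arXiv:2104.05360 (2021).

\bibitem{PP} M. Payar\'o and D. P. Palomar, {\it Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels}, IEEE Trans. Inf. Theory {\bf 55}, 3613 (2009).

\bibitem{Interp} {\it Interpolation is all you need: mean-field spin-glasses beyond convexity}, arXiv:2612.24240 (2026).

\bibitem{Nishimori} H. Nishimori, {\it Statistical Physics of Spin Glasses and Information Processing: An Introduction} (Oxford University Press, 2001).

\bibitem{Talagrand} M. Talagrand, {\it Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis}, J. Stat. Phys. {\bf 126}, 837 (2007).

\bibitem{AL} P. M. Aronow and P. Lopatto, {\it Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model}, arXiv:2609.09103 (2026).

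\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, {\it Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inf. Theory {\bf 51}, 1261 (2005).

\bibitem{Kahane} J.-P. Kahane, {\it Sur le chaos multiplicatif}, Ann. Sci. Math. Qu\'ebec {\bf 9}, 105 (1985).

\bibitem{WV} Y. Wu and S. Verd\'u, {\it Functional properties of minimum mean-square error and mutual information}, IEEE Trans. Inf. Theory {\bf 58}, 1289 (2012).

\bibitem{Rioul} O. Rioul, {\it Information theoretic proofs of entropy power inequalities}, arXiv:0704.1751 (2007).

\end{thebibliography}

\end{document}
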